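# Threshold-Based Exclusive Batching Is Asymptotically Optimal for Linear-Hazard and Rayleigh-Mixture Output Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Under exclusive batching (EB), a large language model (LLM) server with $N$ slots interrupts decoding to prefill new requests. Zhang et al. (2026) approximate the best switching threshold for output lengths with hazard rate $p_0+\eta t$. Their result is first order in $\eta$, compares only threshold rules, and uses a fluid model that resets request ages at every prefill. We analyze the stochastic system with ages retained, assuming a saturated queue, linear iteration times, a continuous decode clock, no preemption, and no memory limit beyond $N$. For every $\eta\ge0$, one scalar equation gives a threshold whose normalized overhead is within $O(1/N)$ of the optimum over **all non-anticipating EB policies**. The same holds for every Rayleigh mixture with finite moments of all orders, including Gamma and Weibull laws of shape at most two. For linear hazards, the threshold increases strictly with $\eta$. Its first-order expansion differs from the earlier formula and has no per-token cost term. We also identify the limiting best threshold for every law with finite variance, and show that an increasing failure rate alone does not make threshold rules asymptotically optimal.

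## 1. Introduction

An LLM request is served in two phases. *Prefill* reads the prompt, and *decode* then produces one token per iteration until the response ends. *Exclusive batching* runs the two phases in separate batches. Each prefill has a fixed overhead, while postponing it leaves slots idle. The threshold rule EB($k$) balances these costs by starting a prefill once $k$ of the $N$ slots are free.

Zhang et al. (2026) derive the limiting best ratio $\theta_0=k/N$ under a constant failure rate (CFR). Their measurements show that real workloads have an increasing failure rate (IFR), and their main theorem gives a correction to $\theta_0$ for the hazard rate $h(t)=p_0+\eta t$ with $\eta$ small. The derivation treats every request as new at the start of each decode phase. They point out this simplification and leave the stochastic system with heterogeneous ages open.

Once ages matter, the number of idle slots no longer describes the state. A scheduler could wait for an old cohort that is about to finish, vary its cohort sizes, or prefill in bursts. This raises two questions. What is the best threshold when ages are retained? And can a scheduler that uses the whole history do substantially better?

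To answer the second question, we count pairs of requests that share the batch. The slot limit then bounds an interaction energy of the admission times, whose potential is the survival function of the output length. For a linear hazard this potential is a mixture of Gaussians, the class for which Cohn and Kumar (2007) proved that equally spaced points minimize energy. We adapt their method to unequal cohorts and to admission times that react to observed completions.

In the model of Section 3.1, our contributions are as follows:

- For every output law with finite variance, we determine the limiting performance of the best threshold rule (Proposition 3.1).
- For Rayleigh mixtures with all moments finite, which include all linear hazards, we prove that an explicit threshold is within $O(1/N)$ of the best non-anticipating policy (Theorem 3.2).
- For linear hazards, we prove that this threshold increases over the whole range $\eta\ge0$, and we compute its first-order term (Theorem 3.3).
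- We show that the $1/N$ error in our lower bound is unavoidable, and that the hypothesis on the output law cannot be replaced by IFR (Proposition 3.4).

## 2. Related Work

**Exclusive Batching.** Mohanty et al. (2025) model a server that defers prefill until a fixed number of requests have departed, and study throughput as a function of that number. Pang et al. (2025) decide when to insert a prefill by a Lagrangian heuristic. The closest work is Zhang et al. (2026), whose timing model we use and whose Theorem 3.2 we strengthen. We know of no earlier proof that threshold EB is asymptotically optimal among all policies for age-dependent hazards.

**Queueing Models of LLM Serving.** Dai et al. (2025) study throughput-optimal scheduling when prefill and decode tokens can share a batch. Lin et al. (2026) obtain asymptotically optimal controls for many GPUs with mixed batches and exponential service times. Our problem is the timing of separate prefills on one server.

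**Group Maintenance.** Refilling slots resembles repairing failed machines with a shared setup cost. Assaf and Shanthikumar (1987) prove that a control-limit rule is optimal for exponential lifetimes. Ritchken and Wilson (1990) treat general lifetimes within a parametric policy family by a renewal argument. In our system, a prefill does not renew the unfinished requests.

**Energy Minimization.** Our Fourier minorant comes from Cohn and Kumar (2007, Section 9). Interpolating at the integers and using the positive definiteness of tails of the sine product are their ideas. We rederive the minorant because we need quantitative slack, and then modify it to absorb the effect of adaptivity. Borodachov et al. (2024) give related bounds for weighted points on spheres. Our upper bounds use monotone comparison, as in Baccelli and Foss (1995), and a standard style of renewal coupling (Lindvall, 1992).

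## 3. Scheduling Model for Exclusive Batching

### 3.1 Problem Formulation

**System Model.** The server has $N$ initially empty slots and a backlog of $n$ requests. Saturation means that $n\to\infty$ with $N$ fixed. Output lengths $O_i>0$ are i.i.d., with mean $\mu_O$ and survival function $S(t)=\Pr(O>t)$. When they exist, $f=-S'$ and $h=f/S$ denote the density and hazard rate. Input lengths $L_i$ are i.i.d. with mean $\mu_L$ and are independent of the outputs.

We measure time on the *decode clock*, which counts decode iterations and stops during prefill. It is treated as a real variable; Section 3.4 discusses integer tokens. A request admitted at time $t$ holds a slot throughout $[t,t+O)$. There is no preemption. As in the threshold theorem of Zhang et al., the only capacity limit is $N$.

**Policies.** A policy chooses prefill times $t_1\le\dots\le t_M$ and cohort sizes $a_j\ge1$ with sum $n$, keeping at most $N$ requests in service. It must be *non-anticipating*: each $t_j$ is a stopping time of the observed history, and $a_j$ is determined at that time. The history contains the input lengths, past admissions and completions, and any independent randomization. An output length is learned only through completion. Policies may depend on $n$.

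EB($k$) admits $k$ requests as soon as at least $k$ slots are idle, except that its last cohort may be smaller. Clock($\tau$) fills all idle slots at each multiple of $\tau$.

**Timing Model.** A prefill takes $\alpha_p$ plus $\beta_p$ per input token. A decode iteration takes $\alpha_d$ plus $\beta_d$ per active request. If the last request finishes at decode time $T$, the total wall-clock time is
$$
\alpha_pM+\alpha_dT+\beta_p\sum_iL_i+\beta_d\sum_iO_i .
$$

**Throughput Optimization Problem.** Put $c=\alpha_p/\alpha_d>0$. The *normalized overhead* and the throughput of a policy $\pi$ are
$$
J_N(\pi)=\liminf_{n\to\infty}\frac Nn\,\mathbb E[cM+T],
\qquad
\mathrm{TP}(\pi)=\Big[\frac{\alpha_dJ_N(\pi)}N+\beta_p\mu_L+\beta_d\mu_O\Big]^{-1}. \tag{1}
$$
Every policy pays the same per-token costs, so maximizing throughput means minimizing $J_N$. We write $J_N(k)$ for the overhead of EB($k$), and $k_N^*$ for any minimizer over $k\in\{1,\dots,N\}$.

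### 3.2 Optimal Switching Threshold

If prefills occur every $\tau$ iterations, a request takes part in $\lceil O/\tau\rceil$ decode phases. This suggests the quantities
$$
U(\tau)=\mathbb E\lceil O/\tau\rceil=\sum_{m\ge0}S(m\tau),\qquad
G(\tau)=(c+\tau)U(\tau),\qquad G^*=\inf_{\tau>0}G(\tau).
$$

#### 3.2.1 Best Threshold Under a General Law

**Proposition 3.1 (Threshold with Ages Retained).** *Suppose $\mathbb EO^2<\infty$. Then $J_N(\mathrm{Clock}(\tau))\le G(\tau)$ for all $N$ and $\tau$. As $N\to\infty$, we have $J_N(k_N^*)\to G^*$, and every limit point of $k_N^*/N$ equals $1/U(\tau)$ for some minimizer $\tau$ of $G$.* (Proof in Appendix A.)

The proposition allows atoms, so it covers integer-valued and truncated output lengths.

#### 3.2.2 Optimality Among All Policies

**Assumption R (Rayleigh mixture).** All moments of $O$ are finite, and $S(t)=\mathbb E[e^{-\lambda t^2}]$ for some random variable $\lambda\in(0,\infty)$.

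Every linear hazard satisfies this assumption. Indeed, let $W>0$ be the stable random variable with $\mathbb Ee^{-sW}=e^{-\sqrt s}$. Then
$$
e^{-p_0t-\eta t^2/2}=\mathbb E\big[e^{-(\eta/2+p_0^2W)t^2}\big]. \tag{2}
$$
More generally, by Bernstein's theorem, the representation exists whenever $s\mapsto S(\sqrt s)$ is completely monotone. This covers Weibull laws of shape $a\le2$, for which $S(\sqrt s)=e^{-s^{a/2}}$ at unit scale. It also covers Gamma laws of shape $a\le2$, for which $-\frac{d}{ds}S(\sqrt s)\propto s^{a/2-1}e^{-\sqrt s}$. Finite mixtures of these laws qualify as well, so the hazard need not be monotone.

**Theorem 3.2 (Optimality of Threshold Switching).** *Let Assumption R hold and let $c>0$.*

*(a) The equation*
$$
\sum_{m\ge0}S(m\tau)=(c+\tau)\sum_{m\ge1}mf(m\tau) \tag{3}
$$
*has exactly one root $\tau^*>0$, and this root is the unique minimizer of $G$.*

*Put $\theta^*=1/U(\tau^*)$. There are constants $C$ and $N_0$, depending only on $S$ and $c$, such that the following hold for $N\ge N_0$.*

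*(b) Every non-anticipating policy satisfies $J_N(\pi)\ge G^*-C/N$.*

*(c) The threshold rule satisfies $J_N(\lfloor\theta^*N\rfloor)\le G^*+C/N$.*

*(d) Every best finite-$N$ threshold satisfies $|k_N^*/N-\theta^*|\le C/\sqrt N$.*

(Proof in Appendix B.)

By (1), EB($\lfloor\theta^*N\rfloor$) attains a fraction $1-O(1/N)$ of the optimal throughput, uniformly in $\beta_p$, $\beta_d$ and $\mu_L$. For fixed positive per-token costs, the fraction is $1-O(1/N^2)$. Proposition 3.1 gives the same guarantees for Clock($\tau^*$).

#### 3.2.3 The Linear Hazard

Let $\theta_0$ be the CFR threshold of Zhang et al., defined by $\theta_0/(1-\theta_0)+\ln(1-\theta_0)=p_0c$. Put $\zeta=-\ln(1-\theta_0)$.

**Theorem 3.3 (IFR Correction with Ages Retained).** *Fix $p_0>0$ and $c>0$, and let $h(t)=p_0+\eta t$. The threshold $\theta^*(\eta)$ of Theorem 3.2 is strictly increasing on $[0,\infty)$, and $\theta^*(0)=\theta_0$. As $\eta\downarrow0$, we have $\theta^*(\eta)=\theta_0+\Delta\theta+O(\eta^2)$, where*
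$$
\Delta\theta=\frac{\eta(1-\theta_0)^2}{p_0^2\,\theta_0}\;
\zeta\left(\frac{2-\theta_0}{1-\theta_0}-\frac{(4-\theta_0)\zeta}{2\theta_0}\right)>0. \tag{4}
$$
(Proof in Appendix C.)

Thus the qualitative prediction of Zhang et al., that a positive slope $\eta$ raises the threshold, holds for every $\eta>0$. Section 4 compares the sizes of the two corrections.

### 3.3 Limits of the Optimality Theorem

**Proposition 3.4 (Sharpness).**

*(a) For exponential output lengths with rate $p_0$,*
$$
J_N(\lfloor\theta_0N\rfloor)=G^*-\frac1{2p_0(1-\theta_0)N}+O(N^{-2}).
$$

*(b) Let $O$ be uniform on $[900,1000]$, which is an IFR law, and let $c=2$. Then $J_N(k_N^*)\to1002$, while another policy has $J_N<1001.5$ for every $N$.*

(Proof in Appendix D.)

Part (a) shows that the error in Theorem 3.2(b) has the right order. The gap in part (b) is small, but it does not vanish as $N$ grows.

### 3.4 Integer Token Counts

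Suppose the actual lengths are $\lceil O_i\rceil$, where $O$ satisfies Assumption R, and decisions occur at integer times. Any policy for this system can be run in the continuous system with the same prefills and no larger $T$. Hence Theorem 3.2(b) still applies.

For integer $\tau$ we have $\lceil\lceil O\rceil/\tau\rceil=\lceil O/\tau\rceil$. So Clock($\tau$) is within $G(\tau)-G^*+C/N$ of optimal in the integer system. Parts (c) and (d) are proved only for the continuous clock.

## 4. Evaluation

Our evaluation is analytical; we report no GPU experiments.

**Comparison of the corrections.** With $\rho=\beta_dN/\alpha_d$, the age-reset model of Zhang et al. gives
$$
\Delta\theta_{\rm reset}=\frac{\eta(1-\theta_0)^2}{p_0^2\theta_0}
\left[\zeta\Big(\frac{\theta_0}{1-\theta_0}-\frac\zeta2\Big)+\rho(\zeta-\theta_0)\right].
$$
Subtracting (4) yields
$$
\Delta\theta_{\rm reset}-\Delta\theta=\frac{\eta(1-\theta_0)^2}{p_0^2\theta_0}
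\Big[\zeta\big(\zeta\coth(\zeta/2)-2\big)+\rho(\zeta-\theta_0)\Big]>0 .
$$
Resetting ages therefore overstates the correction, even when $\beta_d=0$. The table lists the coefficients of $\eta/p_0^2$.

| $\theta_0$ | Ages retained | Ages reset |
|---|---|---|
| 0.25 | 0.114 | $0.123+0.085\rho$ |
| 0.50 | 0.199 | $0.226+0.097\rho$ |
| 0.75 | 0.231 | $0.266+0.053\rho$ |

**The per-token term.** When ages are reset, longer phases expose requests to higher hazards and so shorten their responses. The apparent saving in tokens produces the term in $\rho$, which grows without bound in $N$. When ages are retained, the schedule cannot change a response's length, and the term disappears.

## 5. Conclusion

In the saturated slot model, one threshold is within $O(1/N)$ of the optimal normalized overhead for every output law satisfying Assumption R. It is computed from (3) and depends on the hardware only through $\alpha_p/\alpha_d$. Open problems include finding the best policy for laws such as the one in Proposition 3.4(b), and adding a binding key-value cache constraint.

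## References

- Assaf, D. and Shanthikumar, J. G. Optimal group maintenance policies with continuous and periodic inspections. *Management Science* 33(11), 1987.
- Baccelli, F. and Foss, S. On the saturation rule for the stability of queues. *Journal of Applied Probability* 32(2), 1995.
- Borodachov, S., Boyvalenkov, P., Dragnev, P., Hardin, D., Saff, E., and Stoyanova, M. Energy bounds for weighted spherical codes and designs via linear programming. arXiv:2403.07457, 2024.
- Cohn, H. and Kumar, A. Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society* 20(1), 2007.
- Dai, J. G., Deng, T., Li, Y., and Peng, T. Throughput-optimal scheduling algorithms for LLM inference and AI agents. arXiv:2504.07347, 2025.
- Lin, R., Ding, Z., Han, Z., and Zhang, J. Large-scale LLM inference with heterogeneous workloads: Prefill-decode contention and asymptotically optimal control. arXiv:2602.02987, 2026.
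- Lindvall, T. *Lectures on the Coupling Method*. Wiley, 1992.
- Mohanty, M., Bolar, G., Patil, P., Devi, U., George, F., Moogi, P., and Parag, P. Deferred prefill for throughput maximization in LLM inference. *EuroMLSys*, 2025.
- Pang, B., Li, K., She, R., and Wang, F. Hybrid offline-online scheduling method for large language model inference optimization. arXiv:2502.15763, 2025.
- Ritchken, P. and Wilson, J. G. $(m,T)$ group maintenance policies. *Management Science* 36(5), 1990.
- Zhang, W., Nie, Y., Pang, B., Ma, G., and Wu, S. Threshold-based exclusive batching for LLM inference. *ICML*, 2026. arXiv:2606.00516.

## Appendix A. Proof of Proposition 3.1: Threshold with Ages Retained

### A.1 The Clock Policy

Under Clock($\tau$), request $i$ reserves its slot for time $\tau\lceil O_i/\tau\rceil$, and all slots are reserved until the last prefill. Hence $Nt_M\le\tau\sum_i\lceil O_i/\tau\rceil$. Also $M\le t_M/\tau+1$ and $T\le t_M+\max_iO_i$. Since $\mathbb E\max_{i\le n}O_i=o(n)$, we obtain $J_N\le G(\tau)$.

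### A.2 Monotone Comparison

Under EB($k$), write $O_{j,1},\dots,O_{j,k}$ for the lengths in cohort $j$. Call a schedule $0\le s_1\le s_2\le\cdots$ *feasible* if
$$
\sum_{l<j}\#\{i:O_{l,i}>s_j-s_l\}\le N-k\quad\text{for all }j .
$$
A feasible schedule may depend on all the lengths.

**Lemma A.1.** *The prefill times of EB($k$) satisfy $t_j\le s_j$ for every feasible schedule.*

*Proof.* Suppose $t_l\le s_l$ for $l<j$. Then $s_j\ge t_{j-1}$, and under EB($k$) at most $N-k$ requests of the earlier cohorts remain at time $s_j$. Thus $t_j\le s_j$. ∎

It is feasible to let the server drain between two groups of cohorts. So the expected time to finish $j$ cohorts is subadditive in $j$. It differs from $\mathbb Et_j$ by $o(j)$. Therefore $\bar\tau=\lim_j\mathbb Et_j/j$ exists, and
$$
J_N(k)=N(c+\bar\tau)/k. \tag{5}
$$

### A.3 Mean Phase Length

**Lemma A.2.** *For $\tau>0$ and $U=U(\tau)$,*
$$
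\bar\tau\le\tau+\frac{k\,\mathbb EO^2}{2\tau(N-kU)^2}\quad\text{if }kU<N,
\qquad
\bar\tau\ge\tau\Big(1-\frac{kU}{(kU-N)^2}\Big)\quad\text{if }kU>N .
$$

*Proof.* Let $Y_j(d)=\sum_{m=1}^{j-1}\#\{i:O_{j-m,i}>m\tau+d\}$. This is a sum of independent indicators. Its mean and variance are at most $k\sum_{m\ge1}S(m\tau+d)\le k(U-1)$.

Suppose $kU<N$, and let $d_j$ be the least $d\ge0$ with $Y_j(d)\le N-k$. The schedule $s_j=j\tau+d_1+\dots+d_j$ is feasible. Chebyshev's inequality gives
$$
\Pr(d_j>d)\le\frac{k}{\tau(N-kU)^2}\int_d^\infty S(x)\,dx .
$$
Integrating over $d$ and applying Lemma A.1 proves the first bound.

Suppose $kU>N$, and call $j$ *good* if $Y_j(0)>N-k$. For good $j$, feasibility of EB($k$) forces $t_j-t_{j-m}>m\tau$ for some $m$. By induction, $t_j$ is at least $\tau$ times the number of good indices up to $j$. Since $\mathbb EY_j(0)\to k(U-1)$, Chebyshev's inequality proves the second bound. ∎

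### A.4 Optimizing the Threshold

Fix $\tau$ and take $k=\lfloor(N-N^{2/3})/U(\tau)\rfloor$. Lemma A.2 and (5) give $J_N(k)\le G(\tau)+o(1)$. Thus $\limsup_NJ_N(k_N^*)\le G^*$.

Now pass to a subsequence on which $k_N^*/N\to\theta$. By (5), $\theta>0$. Put $\tau_\theta=\sup\{\tau:U(\tau)>1/\theta\}$, which is positive because $U(\tau)\ge\mu_O/\tau$. Lemma A.2 gives $\liminf\bar\tau\ge\tau_\theta$, so $\tau_\theta$ is finite. Right-continuity of $U$ gives $U(\tau_\theta)\le1/\theta$. Along the subsequence,
$$
G^*\ge\liminf J_N(k_N^*)\ge(c+\tau_\theta)/\theta\ge G(\tau_\theta)\ge G^* .
$$
Equality holds throughout, which proves the proposition. ∎

## Appendix B. Proof of Theorem 3.2: Optimality of Threshold Switching

The proof has three stages. We construct a Fourier minorant of $S$ and deduce (a). We combine it with a count of overlapping requests to prove (b). We then compare EB($k$) with a nearly periodic schedule to prove (c) and (d).

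Constants $C,\delta>0$ may change from line to line and depend only on $S$ and $c$. Put $V(\tau)=-\tau U'(\tau)>0$. Taking $\tau$ as the unit of time preserves Assumption R and divides $c$, $G$ and $J_N$ by $\tau$. We abbreviate $U=U(1)$ and $V=V(1)$.

### B.1 Tail Estimates

Under Assumption R, $S$ decays faster than any power, and $f(x)=\mathbb E[2\lambda xe^{-\lambda x^2}]$ is smooth and positive for $x>0$. For $x\ge1/2$,
$$
f(x)+|f'(x)|\le C\,S(0.9x),\qquad h(x)\le Cx,\qquad S(0.8x)^2\le S(x)\,S(x/2). \tag{6}
$$
The first bound holds because $(y+y^2)e^{-0.19y}$ is bounded for $y\ge0$. For the second, $h(x)/(2x)$ is the mean of $\lambda$ under the weight $e^{-\lambda x^2}$, and this mean is nonincreasing in $x$. The third follows from Cauchy–Schwarz and $0.64\ge5/8$. In particular, the series for $U(\tau)$ may be differentiated term by term.

### B.2 A Fourier Minorant

Write $\hat g(\xi)=\int g(x)e^{-2\pi ix\xi}dx$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. Let $\Lambda(x)=(1-|x|)_+$, so that $\hat\Lambda=\operatorname{sinc}^2$.

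**Lemma B.1.** *There are $\epsilon>0$ and an even continuous function $g$ with $|g(x)|\le C(1+|x|)^{-4}$ such that:*

1. *$D(x):=S(|x|)-g(x)\ge\delta\operatorname{sinc}^2(x)/(1+x^2)$, and $D$ vanishes at the nonzero integers;*
2. *$\hat g(\xi)\ge\epsilon\operatorname{sinc}^4\xi$, with equality for $|\xi|\ge1$;*
3. *$\int g=2V$ and $1-g(0)/2=U-V$.*

*Moreover, $U-V>1/2$, and*
$$
U(y)\ge U-V+V/y\qquad\text{for all }y>0. \tag{7}
$$

*Proof.* **Step 1: Positive definite functions.** Cauchy's cosine integral gives, for integers $m\ge0$,
$$
\Pi_m(x):=\prod_{j>m}\Big(1-\frac{x^2}{j^2}\Big)
=\frac{m!^2}{\Gamma(m+1+x)\Gamma(m+1-x)}
=\frac{4^m}{\binom{2m}m}\int_{-1/2}^{1/2}\cos^{2m}(\pi\xi)\,e^{2\pi ix\xi}\,d\xi .
$$
Set $z_{2j-1}=z_{2j}=j^2$ and $Q_r(x)=\prod_{i>r}(1-x^2/z_i)$. Then $Q_{2m}=\Pi_m^2$ and $Q_{2m+1}=\Pi_m\Pi_{m+1}$. So each $Q_r$ is the Fourier transform of a probability measure on $[-1,1]$. Note that $Q_0=\operatorname{sinc}^2$.

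**Step 2: Interpolation.** Let $E_i$ be independent exponential variables with rates $z_i$, independent of $\lambda$. The tail sums $Y_r=\sum_{i>r}E_i$ are finite and tend to zero almost surely. Define
$$
\omega_r=\Pr(Y_r\le\lambda<Y_{r-1}),\qquad
R_r(x)=\mathbb E\big[e^{-(\lambda-Y_r)x^2};\,Y_r\le\lambda\big].
$$
For $y\ge0$, direct integration gives
$$
e^{-yx^2}=\Pr(E_r>y)+(1-x^2/z_r)\,\mathbb E\big[e^{-(y-E_r)x^2};\,E_r\le y\big].
$$
Taking $y=\lambda-Y_r$ yields $Q_rR_r=\omega_rQ_r+Q_{r-1}R_{r-1}$. As $r\to\infty$, we have $Q_r(x)\to1$ and $R_r(x)\to S(|x|)$. Summing over $r$,
$$
S(|x|)=g_0(x)+\operatorname{sinc}^2(x)R_0(x),\qquad g_0:=\sum_{r\ge1}\omega_rQ_r .
$$

Each $Y_r$ is arbitrarily small with positive probability. Hence $\omega_2>0$ and $\Pr(\lambda>Y_1)>0$. Integrating out $E_1$ gives
$$
R_0(x)=\mathbb E\int_0^{(\lambda-Y_1)_+}e^{-(\lambda-Y_1-v)}e^{-vx^2}\,dv .
$$
It follows that $R_0(x)\le\min(1,x^{-2})$. Restricting $\lambda-Y_1$ to a compact subinterval of $(0,\infty)$ of positive probability gives $R_0(x)\ge\delta/(1+x^2)$.

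**Step 3: Slack at high frequencies.** Let $\chi=\Lambda*\Lambda$. This even $C^2$ function is supported on $[-2,2]$, with $\chi(1)=1/6$ and $\chi'(1)=-1/2$. The function $Q_2(x)=\operatorname{sinc}^2(x)/(1-x^2)^2$ has $Q_2(1)=1/4$ and $Q_2'(1)=-3/4$.

Thus $\chi-\frac23Q_2$ has a double zero at each nonzero integer, and it equals $-\frac23Q_2$ for $|x|\ge2$. Its absolute value is therefore at most $C\operatorname{sinc}^2(x)/(1+x^2)$. Put
$$
g=g_0+\epsilon\big(\chi-\tfrac23Q_2\big),
$$
with $0<\epsilon\le\omega_2$ small enough for property 1. The decay of $g$ follows from the upper bound on $R_0$.

The integrable function $g-\epsilon\chi$ is a nonnegative combination of the $Q_r$. Its Fourier transform is continuous, nonnegative and zero for $|\xi|\ge1$. This proves property 2.

**Step 4: The constants.** By Poisson summation,
$$
2U(y)-2\ge\sum_{m\ne0}g(my)=\frac1y\sum_{m\in\mathbb Z}\hat g(m/y)-g(0)\ge\frac{\hat g(0)}y-g(0).
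$$
Both inequalities are equalities at $y=1$. So the two outer expressions have the same value and derivative there. This gives property 3 and (7). Finally, $D(0)>0$ means $g(0)<1$, so $U-V>1/2$. ∎

### B.3 Existence and Uniqueness

Since $G(\tau)\ge\max(c\mu_O/\tau,\tau)$, the function $G$ has a minimizer. Its stationary points are the roots of (3). Take any root as the unit of time, so that (3) reads $U=(c+1)V$. By (7),
$$
G(y)\ge V(c+y)(c+1/y)=G(1)+cV(y-1)^2/y .
$$
Every root is thus the unique global minimizer, which proves (a).

For the rest of Appendix B we take $\tau^*=1$. Then
$$
U-V=cV,\qquad \theta^*=1/U,\qquad G^*=U^2/V. \tag{8}
$$

### B.4 Counting Overlapping Requests

Fix a policy, and assume without loss of generality that $\mathbb ET<\infty$. The terms $o(n)$ below are deterministic and refer to $n\to\infty$ with $N$ fixed. Put $\kappa=N/U$, and define the fluctuation of cohort $j$ at age $x$ by
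$$
B_j(x)=\sum_{i=1}^{a_j}\big(\mathbf 1\{O_{j,i}>x\}-S(x)\big).
$$
Just after prefill $l$, the occupancy is $a_l+\sum_{j<l}[a_jS(t_l-t_j)+B_j(t_l-t_j)]\le N$. Multiply by $a_l$, sum over $l$, and substitute $S=g+D$. This gives
$$
Nn\ge\Big(1-\frac{g(0)}2\Big)\sum_ja_j^2+\frac12\sum_{j,l}a_ja_l\,g(t_l-t_j)+\mathcal D+\mathcal Z, \tag{9}
$$
where
$$
\mathcal D=\sum_{j<l}a_ja_lD(t_l-t_j),\qquad \mathcal Z=\sum_{j<l}a_lB_j(t_l-t_j).
$$
With $\mathcal Q=\sum_{j\le M}(a_j-\kappa)^2$, the first term on the right of (9) equals $cV(2\kappa n-\kappa^2M+\mathcal Q)$.

For the second term, let $A=\sum_ja_j\delta_{t_j}$ be the measure of admissions. Put $I=[-\sqrt n,T+\sqrt n]$ and $\sigma=A-\kappa\mathbf 1_I\,dt$. Write $\langle\cdot,\cdot\rangle$ for the bilinear form with kernel $g(t-s)$. Lemma B.1 and Plancherel's theorem give
$$
\langle\sigma,\sigma\rangle\ge\epsilon\|\Lambda*\sigma\|_{L^2}^2,\qquad
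\langle A,\mathbf 1_I\rangle\ge n\Big(2V-\int_{|x|>\sqrt n}|g|\Big),\qquad
\langle\mathbf 1_I,\mathbf 1_I\rangle\le2V|I|+\int|xg(x)|\,dx .
$$
Now use $\langle A,A\rangle=\langle\sigma,\sigma\rangle+2\kappa\langle A,\mathbf 1_I\rangle-\kappa^2\langle\mathbf 1_I,\mathbf 1_I\rangle$ and $(c+1)V\kappa=N$. Inequality (9) becomes
$$
V\kappa^2(cM+T)\ge Nn+cV\mathcal Q+\Big[\mathcal D+\frac\epsilon2\|\Lambda*\sigma\|_{L^2}^2+\mathcal Z\Big]-o(n). \tag{10}
$$

### B.5 The Gain from Adaptivity

The term $\mathcal Z$ can have negative mean, because a policy may prefill after unusually many completions. The other two terms in the bracket pay for almost all of this gain.

**Lemma B.2.** *The bracket in (10) has expectation at least $-C(n+N\,\mathbb EM)-o(n)$.*

*Proof.* **Step 1: Optional stopping.** Let $\mathcal H_j$ be generated by the input lengths, the randomization, and the full output lengths of cohorts $1,\dots,j$. The event $\{j\le M\}$ and the variables $t_j,a_j$ are $\mathcal H_{j-1}$-measurable. Given $\mathcal H_{j-1}$, the lengths in cohort $j$ are i.i.d. with survival function $S$. For $m\ge0$, the variable $w_{j,m}=B_j(m+\frac12)/S(m+\frac12)$ therefore satisfies
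$$
\mathbb E[w_{j,m}\mid\mathcal H_{j-1}]=0,\qquad
\mathbb E[|w_{j,m}|\mid\mathcal H_{j-1}]\le2a_j,\qquad
\mathbb E[w_{j,m}^2\mid\mathcal H_{j-1}]\le\frac{a_j}{S(m+\frac12)}. \tag{11}
$$

Let $\nu_j=\sum_{l>j}a_l\delta_{t_l-t_j}$ and $I_m=(m-\frac12,m+\frac12]\cap(0,\infty)$. The process $B_j(x)/S(x)$ starts at zero and is a martingale for the observed history at time $t_j+x$. Apply optional stopping between $t_l-t_j\in I_m$ and $m+\frac12$. We obtain
$$
\mathbb E\mathcal Z=\mathbb E\sum_j\sum_{m\ge0}w_{j,m}\int_{I_m}S\,d\nu_j . \tag{12}
$$
The sum is absolutely integrable by (11), since $\nu_j$ has mass at most $n$.

**Step 2: Splitting the integrand.** Let $\phi(x)=(4-6x)\mathbf 1_{[0,1]}(x)$ and $\psi=\Lambda*\phi$. The function $\psi$ is Lipschitz and supported on $[-1,2]$. Since $\int\phi=1$ and $\int x\phi=0$, we have $\psi(0)=1$, and $\psi$ vanishes at all other integers. Put
$$
e_0=S\mathbf 1_{I_0},\qquad e_m=S\mathbf 1_{I_m}-S(m)\psi(\cdot-m)\quad(m\ge1).
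$$
Each $e_m$ vanishes outside $I_m'=(m-1,m+2]$. For $m\ge1$,
$$
|e_m(x)|\le C\Big(S(m)+\sup_{I_m}f\Big)\operatorname{dist}(x,\mathbb Z).
$$
Property 1 of Lemma B.1 now gives $|e_m|\le\gamma_m\sqrt D\,\mathbf 1_{I_m'}$, with $\gamma_0=C$ and $\gamma_m=Cm^2(S(m)+\sup_{I_m}f)$.

For $m\ge9$, (6) gives $S(m)+\sup_{I_m}f\le C\,S(0.8(m+\frac12))$. The last bound in (6) then shows that
$$
\sum_{m\ge0}\frac{\gamma_m^2+S(m)^2}{S(m+\frac12)}\le C+C\sum_{m\ge9}m^4S(m/2)<\infty. \tag{13}
$$

**Step 3: The terms $e_m$.** We have $|w_{j,m}e_m|\le(a_jD/3+\gamma_m^2w_{j,m}^2/a_j)\mathbf 1_{I_m'}$. Each point lies in at most three of the intervals $I_m'$, so
$$
\sum_{j,m}\Big|w_{j,m}\int e_m\,d\nu_j\Big|\le\mathcal D+\sum_{j,m}\gamma_m^2\,\frac{w_{j,m}^2}{a_j}\,\nu_j(I_m').
$$
Among the requests counted by $\nu_j(I_m')$, those with length greater than $3$ are all in service at time $t_j+m+2$. There are at most $N$ of them. Conditioning the contribution of cohort $l$ on $\mathcal H_{l-1}$ gives
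$$
S(3)\,\mathbb E[\nu_j(I_m')\mid\mathcal H_j]\le N .
$$
By (11) and (13), the terms $e_m$ contribute at least $-\mathbb E\mathcal D-CN\,\mathbb EM$ to (12).

**Step 4: The terms $\psi$.** For $m\ge1$, the function $\psi(x-m)$ vanishes on $x\le0$. The remaining part of (12) is therefore $\mathbb E\int\Phi\,(\Lambda*A)\,dt$, where
$$
\Phi(t)=\sum_j\sum_{m\ge1}S(m)\,w_{j,m}\,\phi(t-t_j-m).
$$
For fixed $t$, the sums indexed by $j$ are martingale differences for $(\mathcal H_j)$. For fixed $j$, the translates of $\phi$ have essentially disjoint supports. Hence (11) and (13) give $\mathbb E\|\Phi\|_{L^2}^2\le Cn$. Also $\mathbb E\int\Phi=0$.

Write $\Lambda*A=\Lambda*\sigma+\kappa-\kappa(1-\Lambda*\mathbf 1_I)$. The first part contributes at least
$$
-\frac\epsilon2\mathbb E\|\Lambda*\sigma\|_{L^2}^2-\frac1{2\epsilon}\mathbb E\|\Phi\|_{L^2}^2 .
$$
The second contributes zero. The third is bounded by $\kappa$ and vanishes on $[0,T+\sqrt n-1]$, so only indices $m>\sqrt n-2$ affect it. By (11), its contribution has absolute value at most $C\kappa n\sum_{m>\sqrt n-2}S(m)=o(n)$. Adding Step 3 proves the lemma. ∎

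Separating the cohorts with $a_j<\kappa/2$ from the others gives $M\le2n/\kappa+4\mathcal Q/\kappa^2$. For large $N$, the term $CN\,\mathbb EM$ is thus at most $Cn+\frac12cV\,\mathbb E\mathcal Q$. Take expectations in (10), multiply by $N/(nV\kappa^2)$, and use (8):
$$
\frac Nn\,\mathbb E[cM+T]\ge G^*-\frac CN+\frac{cU^2}{2nN}\,\mathbb E\mathcal Q-o(1). \tag{14}
$$
This proves (b).

### B.6 An Averaging Lemma

The next lemma is deterministic. We will use it to show that errors in phase lengths do not accumulate.

**Lemma B.3.** *Let $u_j=0$ for $j\le0$, and let $u_j=\sum_{m\ge1}p_{j,m}u_{j-m}+\varepsilon_j$ for $j\ge1$. Suppose each $(p_{j,m})_m$ is a probability vector with $p_{j,1}\ge\delta$ and $p_{j,m}\le\bar p_m$ for $m\ge2$, where $\sum_{m\ge2}m^3\bar p_m<\infty$. Then*
$$
|u_j-u_{j-1}|\le C\sum_{i=0}^{j-1}\frac{|\varepsilon_{j-i}|}{(1+i)^2},
$$
*where $C$ depends only on $\delta$ and $(\bar p_m)$.*

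*Proof.* Set $p_{j,1}=1$ and $\varepsilon_j=0$ for $j\le0$. Consider the chain that moves from $j$ to $j-m$ with probability $p_{j,m}$. Then $u_j$ is the expected sum of $\varepsilon$ over the sites visited from $j$.

Start the chain above a level $\ell$, and let $\ell-\Theta$ be its first position at or below $\ell$. Each site is visited at most once, so
$$
\mathbb E\Theta^2\le\sum_{d\ge1}\sum_{m>d}(m-d)^2\bar p_m\le C .
$$
Choose $d_0$ with $\sum_{d>d_0}\sum_{m>d}\bar p_m\le1/2$. The chain visits $[\ell,\ell+d_0]$ with probability at least $1/2$, and it can then reach $\ell$ by unit steps. Thus $\Pr(\Theta=0)\ge\delta_1:=\delta^{d_0}/2$.

Couple chains from $j$ and $j-1$ as follows. Run the higher chain until it is at or below the other, and repeat until they coincide. After that, move them together. They meet at $j-\Xi$, where $\Xi$ is one plus the sum of the successive undershoots $\Theta$. By Minkowski's inequality,
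$$
\|\Xi\|_2\le1+C\sum_{r\ge0}(1-\delta_1)^{r/2}\le C .
$$
Site $j-i$ can be visited by exactly one chain only if $\Xi>i$. This event has probability at most $C(1+i)^{-2}$. ∎

### B.7 Cost of the Threshold Rule

Let $k=\lfloor N/U\rfloor$ and $r=N-kU\in[0,U)$. Since $U>1$, both $k$ and $N-k$ are of order $N$. We construct a feasible schedule with mean spacing at most $1+C/N$.

**Step 1: An auxiliary schedule.** Add independent fictitious cohorts of size $k$ at times $s_j=j$ for $j\le0$. For $j\ge1$, put
$$
X_j(t)=\sum_{m\ge1}\#\{i:O_{j-m,i}>t-s_{j-m}\}.
$$
Let $s_j$ be the first $t\ge s_{j-1}+\frac12$ with $X_j(t)\le N-k$, or $s_{j-1}+2$ if that is earlier. Thus $s_j-s_{j-m}\in[m/2,2m]$. Define
$$
u_j=s_j-j,\qquad v_j=u_j-u_{j-1},\qquad P_j=X_j(s_j)-(N-k),\qquad Z_j=\sum_{m\ge1}B_{j-m}(s_j-s_{j-m}).
$$
These definitions give the identity
$$
\sum_{m\ge1}\big[S(m)-S(m+u_j-u_{j-m})\big]=(Z_j-r-P_j)/k. \tag{15}
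$$
Completion times are almost surely distinct. So $P_j=0$ when $-\frac12<v_j<1$, while $P_j\le0$ when $v_j=-\frac12$ and $P_j\ge0$ when $v_j=1$. In every case $P_j=kb_jv_j$ for some $b_j\ge0$.

**Step 2: Fluctuations of the spacing.** The process $B_l(x)/(1-S(x))$ is a reverse martingale in $x$. The binomial fourth moment gives $\mathbb EB_l(y)^4\le4k^2S(y)$. By Doob's inequality,
$$
\Big\|\sup_{x\ge m/2}|B_l(x)|\Big\|_4\le C\sqrt N\,S(m/2)^{1/4}. \tag{16}
$$
Summing over $m$ yields $\|Z_j\|_4\le C\sqrt N$.

By the mean value theorem, (15) can be written as $\sum_mq_{j,m}(u_j-u_{j-m})=(Z_j-r)/k$. Here $q_{j,m}$ is a value of $f$ on $[m/2,2m]$, with $b_j$ added when $m=1$. Thus $q_{j,1}\ge\min_{[1/2,2]}f>0$, and $q_{j,m}\le C\,S(0.45m)$ for $m\ge2$.

After division by $\sum_mq_{j,m}$, Lemma B.3 applies on almost every sample path, with deterministic constants and $|\varepsilon_j|\le C|Z_j-r|/k$. Consequently,
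$$
\|v_j\|_4\le CN^{-1/2},\qquad \|u_j-u_{j-m}\|_2\le CmN^{-1/2},\qquad \Pr(|v_j|\ge\tfrac12)\le CN^{-2}. \tag{17}
$$

**Step 3: Mean spacing.** Fix $l=j-m$. Consider the filtration that reveals all other cohorts initially and the completions of cohort $l$ up to age $x$. In this filtration, $B_l(x)+\int_0^xh(y)B_l(y)\,dy$ is a martingale, and $s_j-s_l$ is a bounded stopping time. Since $\mathbb EB_l(y)=0$ for each fixed $y$,
$$
\mathbb EB_l(s_j-s_l)=-\mathbb E\int_m^{s_j-s_l}h(y)B_l(y)\,dy .
$$
By (6), (16), (17) and Cauchy–Schwarz, this has absolute value at most $Cm^2S(m/2)^{1/4}$. Hence $|\mathbb EZ_j|\le C$.

Identity (15) gives $\|P_j\|_2\le CN$, and $P_j=0$ unless $|v_j|\ge\frac12$. So (17) also gives $\mathbb E|P_j|\le C$.

Now take expectations in (15) and expand $S$ about each $m$. By (6) and (17), the second-order remainders sum to $O(1/N)$. Therefore
$$
\sum_{m\ge1}f(m)\,(\mathbb Eu_j-\mathbb Eu_{j-m})\le C/N .
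$$
This implies $\mathbb Eu_j\le\max_{l<j}\mathbb Eu_l+C/N$, and so $\mathbb Es_j\le j(1+C/N)$.

**Step 4: Restoring feasibility.** Let $d_j$ be the least $d\ge0$ with $X_j(s_j+d)\le N-k$. Markov's inequality gives
$$
\Pr(d_j>d)\le\frac{k}{N-k}\sum_{m\ge1}S(m/2+d),
$$
so $\|d_j\|_2\le C$. Since $d_j=0$ unless $v_j=1$, (17) yields $\mathbb Ed_j\le C/N$.

The schedule $s_j+d_1+\dots+d_j$ is feasible for the real cohorts. Lemma A.1 gives $\bar\tau\le1+C/N$. By (5), $J_N(k)\le(c+1)U+C/N$, which proves (c).

### B.8 Location of the Best Threshold

For any $k$, the policy EB($k$) has $\mathcal Q/n\to(k-\kappa)^2/k\ge N(k/N-\theta^*)^2$. Thus (14) gives
$$
J_N(k)\ge G^*-\frac CN+\frac{cU^2}2\Big(\frac kN-\theta^*\Big)^2 .
$$
Taking $k=k_N^*$ and comparing with (c) proves (d). ∎

## Appendix C. Proof of Theorem 3.3: IFR Correction with Ages Retained

### C.1 The Optimality Condition

Here $U(\tau)=\sum_{m\ge0}\exp(-p_0m\tau-\eta m^2\tau^2/2)$. It is smooth in $(\tau,\eta)$ on $(0,\infty)\times[0,\infty)$, because every differentiated series converges locally uniformly.

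For $\theta\in(0,1)$, let $\tau(\theta,\eta)$ solve $U=1/\theta$. Equation (3) is equivalent to $\Psi(\theta,\eta)=c$, where
$$
\Psi=\theta\,\partial_\theta\tau-\tau=\tau\,\frac{U(\tau)-V(\tau)}{V(\tau)}. \tag{18}
$$
Lemma B.1, applied with time unit $\tau$, gives $\Psi>\tau\theta/2$. In particular $\Psi>0$, and $\Psi\to\infty$ as $\theta\to1$. By Theorem 3.2(a), the continuous function $\Psi(\cdot,\eta)$ takes each positive value exactly once. It is therefore strictly increasing.

### C.2 First-Order Expansion

In this subsection write $\zeta=-\ln(1-\theta)$. With $q=e^{-p_0\tau}$,
$$
U=\frac1{1-q}-\frac{\eta\tau^2}2\,\frac{q(1+q)}{(1-q)^3}+O(\eta^2).
$$
Implicit differentiation at $\eta=0$ gives
$$
\tau=\frac\zeta{p_0},\qquad \partial_\eta\tau=\frac1{p_0^3}\Big(\frac{\zeta^2}2-\frac{\zeta^2}\theta\Big).
$$
Hence $p_0\Psi(\theta,0)=\theta/(1-\theta)-\zeta$, so $\theta^*(0)=\theta_0$. At $\eta=0$ we also have
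$$
\partial_\theta\Psi=\frac\theta{p_0(1-\theta)^2},\qquad
\partial_\eta\Psi=-\frac\zeta{p_0^3}\Big(\frac{2-\theta}{1-\theta}-\frac{(4-\theta)\zeta}{2\theta}\Big).
$$
The implicit function theorem yields (4). The last parenthesis equals $\sum_{r\ge1}\big(1-\frac2{r+1}+\frac1{2r}\big)\theta^r$, which is positive.

### C.3 A Theta-Function Inequality

Let $u(\lambda)=\sum_{m\ge0}e^{-\lambda m^2}$ and $v(\lambda)=-2\lambda u'(\lambda)$.

**Lemma C.1.** *The ratio $v'/u'$ is nondecreasing on $(0,\infty)$.*

*Proof.* Since $v'/u'=-2-2\lambda u''/u'$, it suffices to show that $\ln(-u')$ is concave in $\ln\lambda$.

Suppose $\lambda\ge3$. The second derivative in $\ln\lambda$ is $-\lambda\,\mathbb E[m^2]+\lambda^2\operatorname{Var}(m^2)$, where $m\ge1$ has weights proportional to $m^2e^{-\lambda m^2}$. This is at most
$$
\lambda\Big[-1+\sum_{m\ge2}m^2(m^2-1)^2\,\lambda e^{-\lambda(m^2-1)}\Big].
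$$
The sum decreases for $\lambda\ge3$. At $\lambda=3$ it equals $108e^{-9}+1728e^{-24}+\cdots<0.02$. So the second derivative is negative.

Suppose $\lambda\le3$. Jacobi's transformation gives
$$
-u'(\lambda)=\frac{\sqrt\pi}4\lambda^{-3/2}\Big[1-2\sum_{j\ge1}(2y_j-1)e^{-y_j}\Big],\qquad y_j=\frac{\pi^2j^2}\lambda>3 .
$$
For $y>3$ we have $(y\frac d{dy})^2[(2y-1)e^{-y}]=y(2y-1)(y-3)e^{-y}>0$. The bracket is therefore concave in $\ln\lambda$. It is positive, so its logarithm is concave too. ∎

### C.4 Monotonicity for All $\eta$

Fix $\theta$ and $0\le\eta_1<\eta_2$. Put $\tau_i=\tau(\theta,\eta_i)$, and let $V_i$ be the corresponding value of $V$. Since $U$ decreases in both $\tau$ and $\eta$, we have $\tau_1>\tau_2$. By (2), the variables $\lambda_i=\eta_i\tau_i^2/2+p_0^2\tau_i^2W$ satisfy
$$
\mathbb Eu(\lambda_i)=1/\theta,\qquad \mathbb Ev(\lambda_i)=V_i .
$$

The function $u$ is strictly decreasing, so these two affine functions of $W$ must cross at some $W=w_0>0$. Let $\lambda_0$ be their common value there. Then $\lambda_i=\lambda_0+p_0^2\tau_i^2(W-w_0)$, so $\lambda_2$ always lies between $\lambda_0$ and $\lambda_1$.

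Put $b=v'(\lambda_0)/u'(\lambda_0)$. By Lemma C.1 and $u'<0$, the function $v-bu$ is nondecreasing up to $\lambda_0$ and nonincreasing afterwards. Hence $(v-bu)(\lambda_2)\ge(v-bu)(\lambda_1)$. Taking expectations gives $V_2\ge V_1$.

By (18),
$$
\Psi(\theta,\eta_2)=\tau_2\Big(\frac1{\theta V_2}-1\Big)<\tau_1\Big(\frac1{\theta V_1}-1\Big)=\Psi(\theta,\eta_1).
$$
Since $\Psi$ increases strictly in $\theta$, it follows that $\theta^*(\eta_2)>\theta^*(\eta_1)$. ∎

## Appendix D. Proof of Proposition 3.4: Sharpness

### D.1 Exponential Output Lengths

Once the batch has filled, each decode phase of EB($k$) has mean length $\bar\tau=p_0^{-1}\sum_{i=N-k+1}^N1/i$. Put $\theta=k/N$ with $k=\lfloor\theta_0N\rfloor$. The expansion of the harmonic numbers and (5) give
$$
J_N(k)=\frac{c-p_0^{-1}\ln(1-\theta)}\theta-\frac1{2p_0(1-\theta)N}+O(N^{-2}).
$$
The first term is smooth in $\theta$ and has minimum $G^*$ at $\theta_0$. Since $|\theta-\theta_0|\le1/N$, part (a) follows.

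### D.2 Threshold Rules for Uniform Output Lengths

By Proposition 3.1, it suffices to show that $G^*=1002$. We have $G(1000)=1002$.

For general $\tau$, write $\tau U(\tau)=950+w$, where $w=\mathbb E[\tau\lceil O/\tau\rceil-O]$. Write $100=q\tau+r$ with $q$ an integer and $0\le r<\tau$. The function $x\mapsto\tau\lceil x/\tau\rceil-x$ has integral $\tau^2/2$ over a full period, and at least $r^2/2$ over any interval of length $r$. Thus
$$
w\ge\frac{q\tau^2+r^2}{200}=\frac\tau2-\frac{r(\tau-r)}{200}.
$$
If $\tau>100$, then $w\ge50$, so $G(\tau)\ge1000+2U(\tau)\ge1002$. If $\tau\le100$, then $w\ge3\tau/8$, so
$$
G(\tau)\ge950+\frac{3\tau}8+\frac{1900}\tau\ge950+2\sqrt{712.5}>1003 .
$$

### D.3 A Better Policy

Divide the decode clock into cycles of length $995$. In each cycle, fill all idle slots at offset $0$ (*early*) and at offset $5$ (*late*). The next admission to a request's slot is then determined as follows.

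| Admitted | Next cycle, early | Next cycle, late | Two cycles later, early |
|---|---|---|---|
| Early | $O\le995$ | $O>995$ | never |
| Late | $O\le990$ | $990<O\le995$ | $O>995$ |

Each request is followed by a late admission with probability at most $0.05$. Each late request uses an extra cycle with probability $0.05$. The $n$ requests therefore use at most $1.0025\,n$ slot-cycles in expectation, and the expected number of cycles is at most $1.0025\,n/N+O(1)$. Each cycle contains at most two prefills, so
$$
J_N\le(995+2c)\cdot1.0025=1001.4975 .
$$
This proves part (b). ∎
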